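# The Exact Inertia Range for Global Stability of Input-Constrained ADRC with Diagonal Nominal Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**—Input-constrained active disturbance rejection control (IC-ADRC) places a saturation and a low-pass filter between an observer-based feedback and an underwater vehicle. Its stability has been analyzed only with the saturation inactive. This paper asks how much tolerance to inertia error is lost when the saturation acts. Suppose that the nominal inertia is diagonal and that the control, filter, and observer bandwidths increase by successive factors of at least two. For an undamped vehicle with unknown constant inertia, under a constant load strictly within the thrust limits, none is lost. Local and global asymptotic stability are equivalent, and both hold exactly when the eigenvalues of the inertia ratio lie in an explicit interval. The same interval yields global stability of a damped nonlinear vehicle at sufficiently high bandwidths, under uniform bounds on the model and on its static load. Diagonality is necessary in the undamped case: for every nondiagonal nominal inertia, arbitrarily small inertia errors produce unbounded motions under every tuning.

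**Index Terms**—Active disturbance rejection control, input saturation, absolute stability, Zames–Falb multipliers, autonomous underwater vehicles.

## I. Introduction

An autonomous underwater vehicle (AUV) has limited thrust, and its inertia is uncertain because of added mass and payload [2]. Active disturbance rejection control (ADRC) estimates the resulting model error with an extended state observer (ESO) and cancels it [3]. Le, Tan, Yang, Monty, and Pu [1] add an entrywise saturation followed by a first-order filter, so that both the input and its rate are bounded. Their semi-global practical stability theorem assumes that the disturbance estimate stays inside the thrust limits, takes the control bandwidth small enough to avoid saturation, and requires an unquantified separation of time scales. Their simulations, however, include starts that saturate immediately.

Other analyses also leave the saturated regime open. Extended high-gain observers give semi-global results for uncertain input gains [4]–[6], but the saturation level is a design parameter chosen above the input needed on a compact set. Chen, Huang, and Zhao [7] determine the exact range of an uncertain scalar gain, for high observer bandwidth and without saturation. Circle and Popov criteria give sufficient conditions for single-input nonlinear ADRC [8], [9]. Global results for saturated double integrators include a Lyapunov condition for a given plant [10] and a state feedback designed around post-saturation filters [11].

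This paper asks for which inertia errors IC-ADRC is globally stable, and whether this set is smaller than the set for the linear loop. There is no general reason for the two sets to agree. Each axis has order six, the axes are coupled through the unknown inertia, and Kalman's conjecture on inferring nonlinear from linear stability already fails in order four [12].

The main contributions are as follows. The first two assume a diagonal nominal inertia and bandwidths separated by factors of at least two.

- For an undamped vehicle of constant inertia and a constant load strictly within the thrust limits, local stability implies global stability. The exact inertia range is explicit and does not depend on the limits, the load, or the number of axes (Theorem 1).
- For a damped nonlinear vehicle satisfying Assumption 1, with constant disturbance and with inertia in a compact part of that range, sufficiently high bandwidths give global stability (Theorem 2).
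- For an undamped vehicle and any nondiagonal nominal inertia, arbitrarily small inertia errors destroy global stability for every tuning (Theorem 3).

The positive results use the multiplier method of Zames and Falb [13], in its form for gradients of convex functions [14]. The new ingredient is a single multiplier that is tight at both ends of the linear stability interval. The negative result uses comparison with a relay at large amplitude, an idea that goes back to Fuller [15].

## II. Preliminaries and Problem Formulation

The Euclidean norm is $|\cdot|$. For signals on $[0,T]$, let $\langle y,z\rangle=\int_0^Ty^\top z\,dt$ and $\|y\|^2=\langle y,y\rangle$. Scalar transfer functions act entrywise from zero initial state. We write $y\simeq z$ if $y-z$ is the free response of a stable linear system. Constants $c$ are independent of the solution and of $T$. Constants $C$ may depend on the solution, but not on $T$.

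### A. Vehicle and Controller

In inertial coordinates $\eta\in\mathbb R^n$, the vehicle obeys

$$\dot\eta=v,\qquad M(\eta)\dot v+C_{\rm Cor}v+Dv+g(\eta)=\tau+d+\tau_w(t),\tag{1}$$

where $M$ is symmetric positive definite, $d$ is a constant load, and $\tau_w$ is a continuous wave force. Let $\mathcal U=\{\tau:|\tau^i|\le\tau^i_{\max}\text{ for all }i\}$, with $\tau^i_{\max}>0$. The controller of [1], with symmetric positive definite nominal inertia $M_n$, is

$$\begin{aligned}
\dot{\hat\eta}&=\hat v+3\lambda(\eta-\hat\eta),&\tau_c&=-M_n(\kappa^2\hat\eta+2\kappa\hat v+\hat\mu),\\
\dot{\hat v}&=\hat\mu+M_n^{-1}\tau+3\lambda^2(\eta-\hat\eta),&\tau_s&=\operatorname{sat}(\tau_c,\tau_{\max}),\\
\dot{\hat\mu}&=\lambda^3(\eta-\hat\eta),&\dot\tau&=\omega(\tau_s-\tau).
\end{aligned}\tag{2}$$

### B. Problem Formulation

We first study the design model of [1] with an unknown constant inertia,

$$\dot\eta=v,\qquad M\dot v=\tau+d+\tau_w(t).\tag{3}$$

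For $\tau_w=0$, the equilibrium of interest has $\eta=v=0$ and $\tau=-d$. The objective is to find all $M$ for which it is globally asymptotically stable (GAS), with arbitrary initial plant, observer, and filter states. The positive bandwidths are separated by

$$4\kappa\le2\omega\le\lambda.\tag{4}$$

The following assumption is used only for the nonlinear model (1).

**Assumption 1.** The functions $M$, $(C_{\rm Cor}+D)v$, and $g$ are continuously differentiable, and:

1. $M$ and $g$ have bounded derivatives, and $C_{\rm Cor}$ and $D$ are continuous and bounded wherever $v$ is bounded.
2. $\dot M-2C_{\rm Cor}$ is skew-symmetric, and $v^\top Dv\ge d_0|v|^2$ for some $d_0>0$.
3. $g$ is a gradient, and $g(\eta)-d$ remains in a compact subset of the interior of $\mathcal U$.

## III. Method

This section computes the linear stability interval, constructs a multiplier for all of it, and derives the global results. In Sections III-A to III-E, $M_n$ is diagonal and (4) holds.

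### A. Closed-Loop Dynamics

Replace $t$ by $\lambda t$ and $\eta$ by $\lambda^2M_n^{1/2}\eta$, and multiply all forces by $M_n^{-1/2}$. Then $M_n=I$, $\lambda=1$, and $\mathcal U$ is still a box. The symmetric matrix $R=M^{-1}$ has the eigenvalues of the original $M_nM^{-1}$. The symbols $\kappa,\omega$ now stand for $\kappa/\lambda,\omega/\lambda$, so that

$$0<2\kappa\le\omega\le\tfrac12.$$

Let $H=\omega/(s+\omega)$ and $\Lambda=(s+\omega)(s+1)^3$. Define $P=P_2s^2+P_1s+P_0$ and $Q=s^3+Q_2s^2+Q_1s+Q_0$ by

$$\begin{aligned}
P_2&=1+6\kappa+3\kappa^2,&P_1&=2\kappa+3\kappa^2,&P_0&=\kappa^2,\\
Q_2&=3+\omega,&Q_1&=3+\omega(3+2\kappa),&Q_0&=1+\omega(3+6\kappa+\kappa^2).
\end{aligned}$$

Eliminating the estimates from (2) gives

$$\tau_c\simeq\frac{1-(6\kappa+\kappa^2)s-2\kappa s^2}{(s+1)^3}\,\tau-\frac{P}{(s+1)^3}\,\eta.\tag{5}$$

Since $\tau\simeq H\tau_s$, the excess command $\xi=\tau_c-\tau_s$ satisfies

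$$-\xi\simeq\frac{sQ}{\Lambda}\,\tau_s+\frac{P}{(s+1)^3}\,\eta.\tag{6}$$

When $\xi=0$, the loop (2), (3) decouples in an eigenbasis of $R$. The mode with eigenvalue $\rho$ has characteristic polynomial

$$\Delta_\rho=s^3Q+\rho\omega P,\qquad\text{with}\qquad\Delta_1=(s+1)^3(s^3+\omega s^2+2\kappa\omega s+\kappa^2\omega).$$

### B. Linear Stability Interval

Put $s=j\Omega$ and $x=\Omega^2>0$. Separating real and imaginary parts shows that $\Delta_\rho(j\Omega)=0$ exactly when

$$\Gamma(x):=(Q_0-Q_2x)(P_0-P_2x)+P_1x(Q_1-x)=0,\qquad\rho=\frac{x(Q_0-Q_2x)}{\omega P_1}.\tag{7}$$

Let $x_-<x_+$ be the roots of the quadratic $\Gamma$, and let $\rho_-,\rho_+$ be the corresponding values of $\rho$.

A second form of this condition will be useful. Define

$$\bar\omega=\omega-\tfrac\kappa2,\qquad A=1+\tfrac32\kappa+3\kappa^2+\tfrac12\kappa^3,\qquad B=3(A+4\kappa),$$

$$V(x)=2\kappa+(3+12\kappa+\kappa^2)x-P_2x^2.$$

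Expansion gives $(1-j\Omega)^3P(j\Omega)=(\kappa/2+j\Omega)V-x(A-Bx)$. Writing $\Delta_\rho=\Delta_1+(\rho-1)\omega P$, we obtain

$$(1-j\Omega)^3\Delta_\rho(j\Omega)=(\kappa/2+j\Omega)X_\rho-xY_\rho,\tag{8}$$

where

$$X_\rho=(1+x)^3(2\kappa\omega-x)+(\rho-1)\omega V,\qquad Y_\rho=\bar\omega(1+x)^3+(\rho-1)\omega(A-Bx).$$

Both vanish at $(\rho_\pm,x_\pm)$. At these two points, therefore,

$$(\rho-1)\omega V=(1+x)^3(x-2\kappa\omega),\qquad\bar\omega V=(x-2\kappa\omega)(Bx-A).\tag{9}$$

Because $\kappa\le1/4$, we have $P_2<3$, $A<19/12$, and $B/3\le1+6.3\kappa$. On $[0,3/4]$, $V$ is positive and increasing, and $3A+B-2Bx>0$.

**Lemma 1.** The roots of $\Gamma$ are real and satisfy

$$0<x_-<\min\{\kappa^2,\omega/12\},\qquad\tfrac13<x_+<\tfrac34.$$

Moreover, $0<\rho_-<1<\rho_+$. For $\rho>0$, the polynomial $\Delta_\rho$ is Hurwitz if and only if $\rho_-<\rho<\rho_+$. It has a root with positive real part if $\rho\notin[\rho_-,\rho_+]$.

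**Proof.** Write $\Gamma=\gamma_2x^2-\gamma_1x+\kappa^2Q_0$, where

$$\gamma_2=3+16\kappa+6\kappa^2+\omega P_2<9,\qquad\gamma_1=1-3\kappa^2+\omega(3+18\kappa+34\kappa^2+18\kappa^3+3\kappa^4).$$

Then $\Gamma(0)>0$, and

$$\begin{aligned}
\Gamma(\kappa^2)&=\kappa^3(\kappa-2\omega)(6+16\kappa+6\kappa^2)<0,\\
9\,\Gamma(1/3)&=8[2\kappa+3\kappa^2-\omega(1+3\kappa)^2]<0,\\
\tfrac{12}{\omega}\Gamma(\omega/12)&\le6\kappa Q_0-\gamma_1+\tfrac{\omega}{12}\gamma_2\le-1+4\kappa^2+\tfrac38<0.
\end{aligned}$$

In addition,

$$3\gamma_2-4\gamma_1=5+48\kappa+30\kappa^2-\omega(9+54\kappa+127\kappa^2+72\kappa^3+12\kappa^4)>0,$$

so $x_-+x_+<3/4$. This proves the root bounds.

Since $x_-<2\kappa\omega<x_+$, equation (9) gives $\rho_-<1<\rho_+$, and (7) gives $\rho_->0$. The polynomial $\Delta_1$ is Hurwitz because $2\omega>\kappa$, and for $\rho>0$ roots meet the imaginary axis only at $\rho_\pm$. As $\rho\to0$, three roots are asymptotic to those of $Q_0s^3+\rho\omega P_0$. As $\rho\to\infty$, four are asymptotic to those of $s^4+\rho\omega P_2$. Both families contain roots with positive real part, so the remaining claims follow by continuity. $\square$

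### C. Multiplier Design

**Lemma 2.** There exist $a>b>0$ such that, for every $\rho\in(\rho_-,\rho_+)$,

$$\inf_{\Omega\ne0}\ \operatorname{Re}\left[\frac{s(s+a)}{s+b}\cdot\frac{\Delta_\rho(s)}{s^2\Lambda(s)}\right]_{s=j\Omega}>0.\tag{10}$$

**Proof.** Every line $\ell(x)=\ell_0+\ell_1x$ with $\ell_0,\ell_1>0$ equals $(ab+x)/(a-b)$ for some $a>b>0$. The real part in (10) is then

$$\frac{(a-b)F_\rho(x)}{(b^2+x)(\omega^2+x)(1+x)^3},\qquad F_\rho=\frac1\Omega\operatorname{Im}\big[(\ell-j\Omega)\Lambda(-j\Omega)\Delta_\rho(j\Omega)\big].$$

By (8),

$$F_\rho=\big[\bar\omega(\ell+\omega)-\omega^2-x\big]X_\rho+(\ell+\omega)\,xY_\rho.\tag{11}$$

This is a monic quintic in $x$, and it is affine in $\rho$. It suffices to make it positive on $[0,\infty)$.

*Step 1: Double roots at both ends.* At $(\rho_\pm,x_\pm)$, differentiate $X_\rho$ and $Y_\rho$ in $x$ and use (9). This gives

$$X_\rho'=-\frac{(\rho-1)\omega}{1+x}\,S,\qquad Y_\rho'=-\frac{(\rho-1)\omega}{1+x}\,(3A+B-2Bx),$$

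where

$$S=3V+(1+x)\Big(\frac{V}{x-2\kappa\omega}-V'\Big).$$

Let $\beta_\pm$ be the values of $x(3A+B-2Bx)/S$ at $x_\pm$, and let $\ell$ be the line determined by

$$\ell(x_\pm)+\omega=\frac{\omega^2+x_\pm}{\bar\omega+\beta_\pm}.\tag{12}$$

Step 2 shows that the denominators are nonzero. By (11), $F_{\rho_\pm}(x_\pm)=0$, and the derivative there is $(\ell+\omega)(xY_\rho'-\beta_\pm X_\rho')=0$.

*Step 2: The line is admissible.* At $x_-<1/24$, we have $V\ge2\kappa$, $2\kappa\omega\le1/4$, and $V'\ge11/4+12\kappa$. Hence

$$-S\ge V\Big(\frac1{2\kappa\omega}-3\Big)+V'\ge\frac1\omega-6\kappa+V'\ge\frac{19}4+6\kappa.$$

Since $3A+B=6A+12\kappa<19/2+12\kappa$, it follows that $-\omega/6<-2x_-<\beta_-<0$. Using $\bar\omega\ge3\omega/4$, we get

$$\ell(x_-)+\omega<\frac{\omega^2+\omega/12}{7\omega/12}=\frac{12\omega+1}7\le\omega+\frac12.$$

At $x_+$, we have $V/(x-2\kappa\omega)>V/x>V'$, so $S>3V$ and $\beta_+>0$. Equation (9) gives $\bar\omega<x(Bx-A)/V$. Adding the two bounds yields

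$$\bar\omega+\beta_+<\frac{Bx(1+x)}{3V}\le\frac{16x}{9+4x}.$$

The last inequality states that $16V\ge(B/3)(1+x)(9+4x)$. The left side is concave and the right side is convex, so it suffices to check the endpoints of $[1/3,3/4]$. There it follows from

$$32+192\kappa\ge31(1+6.3\kappa),\qquad27+122\kappa-15\kappa^2\ge21(1+6.3\kappa).$$

Consequently,

$$\ell(x_+)+\omega>\frac{(\omega^2+x)(9+4x)}{16x}\ge\omega+\frac12,$$

because the quadratic $(9+4x)\omega^2-16x\omega+x(1+4x)$ in $\omega$ has discriminant $-4x(3-4x)^2\le0$.

Thus $\ell(x_-)<1/2<\ell(x_+)$, and $\ell_1>0$. Since $\beta_-<0<\beta_+$, the line $\ell$ lies above $(\omega^2+x)/\bar\omega-\omega$ at $x_-$ and below it at $x_+$. It therefore lies above it at zero, which means that $\bar\omega\ell_0>\kappa\omega/2$.

*Step 3: No other positive roots.* Let $\varphi_k(\rho)$ be the coefficient of $x^k$ in $F_\rho$. At $\rho=1$,

$$F_1=(1+x)^3\big[x^2+\omega(\omega-2\kappa)x+2\kappa\omega(\bar\omega\ell-\kappa\omega/2)\big].$$

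All six coefficients are positive, and $\varphi_3(1)>3$.

By (11), $\partial_\rho F_\rho$ has degree at most three, and its $x^3$ coefficient is

$$\omega[P_2(1-\bar\omega\ell_1)-B\ell_1]<\tfrac32.$$

Hence $\varphi_4,\varphi_5>0$ for all $\rho$, and $\varphi_3>0$ for $0\le\rho\le1$.

Since $\Delta_0=s^3Q$, we have $F_0=-\ell_0\omega Q_0x+O(x^2)$. Hence $\varphi_0>0$ for $\rho>0$, and $\varphi_1>0$ for $\rho\ge1$.

Only $\varphi_1,\varphi_2$ can therefore be nonpositive at $\rho_-$, and only $\varphi_2,\varphi_3$ at $\rho_+$. By Descartes' rule of signs, each of $F_{\rho_\pm}$ has at most two positive roots, counted with multiplicity. Step 1 accounts for both. Thus $F_{\rho_\pm}\ge0$ on $[0,\infty)$, with equality only at $x_\pm$. Since $x_-\ne x_+$, every proper convex combination of these two polynomials is positive. $\square$

### D. Dissipation Inequality

Fix $a,b$ from Lemma 2 and put $r=a\kappa^2/b$. Define stable proper transfer functions $G_0,G_1,G_2$ by

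$$G_0=\frac{(s+a)sQ}{(s+b)\Lambda},\qquad r+sG_1=\frac{(s+a)P}{(s+b)(s+1)^3},\qquad G_2=s(G_0-1).$$

Note that $G_0/s$ is also stable.

**Lemma 3.** For each compact interval $\mathcal I\subset(\rho_-,\rho_+)$, there exist $\epsilon,\delta,c>0$ with the following property. Consider a solution of (2) and

$$\dot\eta=v,\qquad\dot v=R(t)f+e,\qquad f=\tau-\tau_*,$$

where $R(t)$ is symmetric with spectrum in $\mathcal I$ and $|\dot R|\le\delta$. Suppose that one of the following holds:

- (a) $\tau_*\in\mathcal U$ is constant.
- (b) $\tau_*=\nabla\Psi(\eta)$ for a $C^2$ function $\Psi$ whose gradient takes values in $\mathcal U$, and $v$ is bounded.

Then $u=\tau_s-\tau_*$ satisfies, for all $T$,

$$\epsilon\|u\|^2+r\langle f,v\rangle+\frac r\omega f(T)^\top v(T)\le C+c\big(\|e\|^2+\|\dot\tau_*\|^2+\|\dot\tau_*\|\|v\|\big).\tag{13}$$

**Proof.** Let $\dot m=b(\xi-m)$ with $m(0)=0$, and put $z=\xi+(a/b-1)m$. Then $z=\frac{s+a}{s+b}\xi$, and (6) gives

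$$-z=r\eta+y,\qquad y\simeq G_0\tau_s+G_1v\simeq G_0u+(G_0/s)\dot\tau_*+G_1v.\tag{14}$$

We bound $-\langle u,\dot z\rangle$ from above and from below.

*Step 1: The saturation.* Let $h(p)=\max_{\tau\in\mathcal U}\tau^\top p$. We have $\tau_s^\top\xi=h(\xi)$, and $\tau_s^\top p\le h(p)$ for every $p$. Hence, almost everywhere,

$$\tfrac d{dt}h(\xi)=\tau_s^\top\dot\xi,\qquad\tfrac d{dt}h(m)\le b\big(h(\xi)-h(m)\big)\le\tau_s^\top\dot m,$$

where convexity of $h$ is used for $m$. Subadditivity gives $\langle\tau_s,\dot z\rangle\ge h(z(T))-C$.

In case (a), $\langle\tau_*,\dot z\rangle\le h(z(T))+C$. In case (b), $y$ is bounded, and integration by parts gives

$$\langle\tau_*,\dot z\rangle\le C-r\Psi(\eta(T))+\langle\dot\tau_*,y\rangle.$$

Here $-r\Psi(\eta)\le rh(-\eta)+C\le h(z)+C$. In both cases,

$$-\langle u,\dot z\rangle\le C+\langle\dot\tau_*,y\rangle.\tag{15}$$

*Step 2: The linear dynamics.* Differentiating (14) yields

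$$-\dot z\simeq\dot u+G_2u+G_0\dot\tau_*+rv+G_1\dot v.$$

The filter equation reads $u=f+(\dot f+\dot\tau_*)/\omega$. Therefore $f\simeq Hu-H\dot\tau_*/\omega$, and

$$\langle u,v\rangle=\langle f,v\rangle+\tfrac1\omega\Big([f^\top v]_0^T-\langle f,\dot v\rangle+\langle\dot\tau_*,v\rangle\Big).$$

Substitute $\dot v=Rf+e$ and use the boundedness of $u$. The terms quadratic in $u$ form

$$\mathcal Q_R(u)=\langle u,G_2u\rangle+\langle u,G_1RHu\rangle-\tfrac r\omega\langle Hu,RHu\rangle.$$

Combining this with (14) and (15), and applying Young's inequality to the cross terms, gives for any $\epsilon>0$

$$\mathcal Q_R(u)+r\langle f,v\rangle+\tfrac r\omega f(T)^\top v(T)\le\epsilon\|u\|^2+C+c_\epsilon\big(\|e\|^2+\|\dot\tau_*\|^2+\|\dot\tau_*\|\|v\|\big).$$

It remains to prove $\mathcal Q_R(u)\ge2\epsilon\|u\|^2$ for some $\epsilon>0$.

*Step 3: Coercivity.* Set $u=0$ after time $T$ and extend the integrals to $[0,\infty)$. This can only decrease $\mathcal Q_R$.

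Suppose first that $R=\rho I$. On the imaginary axis, $\operatorname{Re}(H/s)=-|H|^2/\omega$. The Fourier symbol of $\mathcal Q_\rho$ is thus $\operatorname{Re}[sG_0+\rho H(r+sG_1)/s]$, which is the real part in (10). Choose $\rho_1<\rho_2$ in $(\rho_-,\rho_+)$ with $\mathcal I\subset(\rho_1,\rho_2)$. By Parseval's identity, $\mathcal Q_{\rho_i}(u)\ge3\epsilon\|u\|^2$ for $i=1,2$ and some $\epsilon>0$.

For general $R$, we adapt the IMS localization argument [16]. Put

$$J_1=\Big(\frac{\rho_2I-R}{\rho_2-\rho_1}\Big)^{1/2},\qquad J_2=\Big(\frac{R-\rho_1I}{\rho_2-\rho_1}\Big)^{1/2}.$$

Then $J_1^2+J_2^2=I$, $\rho_1J_1^2+\rho_2J_2^2=R$, and $|\dot J_i|\le c\delta$. If a stable scalar filter has kernel $k(t)$ for $t>0$, its commutator with $J_i$ has $L^2$ norm at most $c\delta\int_0^\infty t|k(t)|\,dt$. Hence

$$\mathcal Q_R(u)\ge\mathcal Q_{\rho_1}(J_1u)+\mathcal Q_{\rho_2}(J_2u)-c\delta\|u\|^2\ge(3\epsilon-c\delta)\|u\|^2.$$

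A sufficiently small $\delta$ completes the proof. $\square$

### E. Global Stability

The theorems are stated in the original units. The numbers $\rho_\pm$ depend only on $\kappa/\lambda$ and $\omega/\lambda$.

**Theorem 1.** Consider (2), (3), with $M_n$ diagonal, $M$ any symmetric positive definite matrix, $|d^i|<\tau^i_{\max}$ for all $i$, and bandwidths satisfying (4). For $\tau_w=0$, the following are equivalent:

1. The equilibrium is locally asymptotically stable.
2. The equilibrium is GAS.
3. All eigenvalues of $M_nM^{-1}$ lie in $(\rho_-,\rho_+)$.

If they hold, there exists $\bar w>0$ such that every solution is unsaturated after a finite time whenever $|\tau_w(t)|\le\bar w$ and $|\int_0^t\tau_w|\le\bar w$ for all $t$.

**Proof.** The loop is linear near the equilibrium, so statements 1 and 3 are equivalent by Lemma 1. Statement 2 implies statement 1. Assume statement 3, and allow $\bar w\ge0$.

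*Step 1: Mean-square bound.* Apply Lemma 3(a) with $\tau_*=-d$ and $e=R\tau_w$. With $W(t)=\int_0^t\tau_w$,

$$\langle f,v\rangle=\big[\tfrac12v^\top Mv\big]_0^T-W(T)^\top v(T)+\langle W,\dot v\rangle.$$

Since $f$ and $W$ are bounded, the kinetic energy dominates the terms linear in $v(T)$, up to a constant. Also, $\|\dot v\|\le c\|u\|+c\bar w\sqrt T+C$. Thus (13) gives $\|u\|^2\le C+c\bar w^2T$.

The vector $\zeta=(f,\eta-\hat\eta,v-\hat v,\hat\mu-d)$ is the state of a stable linear system driven by $u$ and $\tau_w$. Therefore

$$\|u\|^2+\|\zeta\|^2\le C+c\bar w^2T.\tag{16}$$

*Step 2: Capture.* Take $\nu>0$ with $\nu\ge\bar w$. By (16), the integral of $|u|^2+|\zeta|^2$ is $O(\nu^2)$ on some interval of length three. Choose $t_1$ in its first unit subinterval and $t_2$ in its last, such that $u$ and $\zeta$ are $O(\nu)$ at both times.

For small $\nu$, $\tau_s=-d+u$ is interior to $\mathcal U$ at these times, so $\tau_c=\tau_s$. The control law then gives $\kappa\eta+2v=O(\nu)$ at $t_1$ and $t_2$. Moreover, $v$ varies by $O(\nu)$ on the interval. Subtracting the two relations gives $v(t_2)=O(\nu)$, and then $\eta(t_2)=O(\nu)$.

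The full state is thus within $O(\nu)$ of the equilibrium at $t_2$. The linear loop is exponentially stable, so for small $\nu$ the state stays within $O(\nu)$ and never saturates again. All implied constants are independent of the solution. This proves the last claim, and taking $\bar w=0$ proves statement 2. $\square$

**Theorem 2.** Consider (1), (2) under Assumption 1, with $\tau_w=0$ and $M_n$ diagonal. Fix ratios $\kappa/\lambda$ and $\omega/\lambda$ satisfying (4). Suppose that the eigenvalues of $M_nM(\eta)^{-1}$ remain in a compact subinterval of $(\rho_-,\rho_+)$ for all $\eta$. Then there exists $\lambda^*$ such that the equilibrium with $\eta=v=0$ is GAS for all $\lambda\ge\lambda^*$.

If instead $M_nM(0)^{-1}$ has an eigenvalue outside $[\rho_-,\rho_+]$, the equilibrium is unstable for all sufficiently large $\lambda$.

**Proof.** *Step 1: Local behavior.* In the normalization of Section III-A, the linearization tends, as $\lambda\to\infty$, to that of (2), (3) with inertia $M(0)$. Lemma 1 gives local exponential stability in the first case and instability in the second.

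*Step 2: Dissipation.* Put $\tau_*=g(\eta)-d$. In the original units,

$$\tfrac d{dt}\big(\tfrac12v^\top Mv\big)\le|v||\tau-\tau_*|-d_0|v|^2,$$

and $\tau$ approaches $\mathcal U$. Solutions therefore exist for all time, and $|v|$ eventually stays below a bound independent of $\lambda$ and of the solution. Restart the clock at such a time and normalize.

The plant becomes $M\dot v=f-\lambda^{-1}(C_{\rm Cor}+D)v$. With constants independent of $\lambda$,

$$|\dot R|\le\frac c\lambda,\qquad|e|\le\frac c\lambda|v|,\qquad|\dot\tau_*|\le\frac c{\lambda^2}|v|.$$

Skew-symmetry gives $\langle f,v\rangle\ge(d_1/\lambda)\|v\|^2-C$, where $d_1>0$ is independent of $\lambda$. For large $\lambda$, Lemma 3(b) applies and yields

$$\epsilon\|u\|^2+\frac{rd_1}\lambda\|v\|^2\le C+\frac c{\lambda^2}\|v\|^2.$$

Hence $u,v\in L^2(0,\infty)$ once $\lambda$ exceeds a threshold independent of the solution.

*Step 3: Convergence.* The signals $v$, $\dot v$, $\tau$, and $\dot\tau_*$ are bounded, and so is $\dot\tau_c$ by (5). Barbalat's lemma gives $u,v\to0$. By item 3 of Assumption 1, $\tau_s$ is eventually interior to $\mathcal U$. Thus $\xi$ eventually vanishes, $z\to0$, and (14) gives $\eta\to0$. The filter and the ESO are stable linear systems with convergent inputs, so their states converge as well. $\square$

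**Remark 1.** The proofs use only that, after normalization, $\tau_s$ is the Euclidean projection of $\tau_c$ onto a compact convex set. Both theorems therefore hold for nondiagonal $M_n$ if the saturation is replaced by projection onto $\mathcal U$ in the metric $M_n^{-1}$. $\circ$

### F. Nondiagonal Nominal Inertia

The design in [1] takes $M_n=M(0)$, which need not be diagonal. With entrywise saturation, retaining the off-diagonal entries makes global stability fragile.

**Theorem 3.** Let $M_n$ be nondiagonal, and let $d=\tau_w=0$. There exist symmetric positive definite matrices $M$ arbitrarily close to $M_n$ with the following property. For all $\kappa,\omega,\lambda>0$, the loop (2), (3) has a nonempty open set of initial states for which $|\eta(t)|\to\infty$.

**Proof.** *Step 1: Reduction to two axes.* Write $N=M_n$ and assume $N_{12}\ne0$. Set $M^{-1}=N^{-1}+\Sigma$, where $\Sigma=\operatorname{diag}(s_1,s_2,0,\dots,0)$ is small.

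In the coordinates $q=N\eta$, the controller has unit nominal inertia, and $\ddot q=(I+N\Sigma)\tau$. The vector $N(\eta-\hat\eta,v-\hat v,\hat\mu)$, with $N$ applied to each block, is the state of a stable system driven by $N\Sigma\tau$. Start this vector and $\tau$ in the open unit ball. Then $\tau_c+\kappa^2q+2\kappa\dot q$ is bounded independently of $q(0),\dot q(0)$.

As in [11], absorb the filter into the position. For $i=1,2$, put

$$k_i=(1+N_{ii}s_i)\tau^i_{\max},\qquad p_i=\frac{q_i+\dot q_i/\omega}{k_i},\qquad\sigma_i=-\frac{\tau_s^i}{\tau^i_{\max}}.$$

The map $(s_1,s_2)\mapsto N_{12}(s_2\tau^2_{\max}/k_1,\ s_1\tau^1_{\max}/k_2)$, whose superscripts are axis indices, is a local diffeomorphism at zero. Choose its value to be $(\varepsilon,-\varepsilon)$, with $\varepsilon>0$ small. Then

$$\ddot p_1=-\sigma_1-\varepsilon\sigma_2,\qquad\ddot p_2=\varepsilon\sigma_1-\sigma_2.\tag{17}$$

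For some constant $K$,

$$|\sigma_i|\le1,\qquad\sigma_i=\operatorname{sign}p_i\ \text{ whenever }\ |p_i|>K(1+|\dot p|).\tag{18}$$

The choice of $M$ does not involve the bandwidths. Conditions (17), (18) are invariant under rotation of $p$ and $\sigma$ by $90^\circ$.

*Step 2: An expanding relay orbit.* Consider (17) with $\sigma_i=\operatorname{sign}p_i$, and put $\alpha_\pm=1\pm\varepsilon$. Start at $p=(L,0)$, $\dot p=(U,W)$, with $L,W>0$. The second axis is reached at the time $t$ solving $L+Ut=\alpha_+t^2/2$. Rotating back by $90^\circ$ defines the map

$$\Phi(L,U,W)=\big(Wt-\alpha_-t^2/2,\ \ W-\alpha_-t,\ \ \alpha_+t-U\big).$$

For $\vartheta>1$ close to one, choose $\varepsilon$ by

$$\frac{\alpha_+}{\alpha_-}=\frac{2\vartheta^3+\vartheta^2-1}{2\vartheta+\vartheta^2-\vartheta^4}.$$

The numerator exceeds the denominator by $(\vartheta-1)(\vartheta+1)^3$, so $\varepsilon\downarrow0$ as $\vartheta\downarrow1$. Substitution shows that the point

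$$U_*=\frac{\alpha_+-\vartheta\alpha_-}{1+\vartheta^2},\qquad W_*=\frac{\vartheta\alpha_++\alpha_-}{1+\vartheta^2},\qquad L_*=\frac{\alpha_+}2-U_*$$

has $t=1$ and is a fixed point of $\tilde\Phi=\operatorname{diag}(\vartheta^{-2},\vartheta^{-1},\vartheta^{-1})\Phi$. Its arc is close to $(\frac12-\frac12t^2,\ t-\frac12t^2)$. It therefore stays in the first quadrant and meets both axes transversally.

*Step 3: The orbit attracts in shape.* We find the eigenvalues of $D\tilde\Phi$ at the fixed point. Invariance under $(L,U,W)\mapsto(k^2L,kU,kW)$ gives the eigenvalue $1$. The relay system conserves

$$E=|p_1|-|p_2|+\frac{\dot p_1^2-2\varepsilon\dot p_1\dot p_2-\dot p_2^2}{2(1+\varepsilon^2)},$$

which changes sign under the rotation. Hence $E\circ\tilde\Phi=-\vartheta^{-2}E$. Since $\partial E/\partial L=1$, a second eigenvalue is $-\vartheta^{-2}$. Direct differentiation gives $\det D\Phi=W/(\alpha_+t-U)$, which equals $\vartheta^{-1}$ at the fixed point. Thus $\det D\tilde\Phi=\vartheta^{-5}$, and the third eigenvalue is $-\vartheta^{-3}$.

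The induced map on shapes $(U,W)/\sqrt L$ therefore has an attracting fixed point. Choose a compact neighborhood $\mathcal N$ of it that is mapped into its own interior, and on which $L$ is multiplied by more than $\vartheta$.

*Step 4: Return to the controller.* Consider a solution of (17), (18) starting on the positive first axis, with shape in $\mathcal N$ and large $L$. Rescale it as $p(\sqrt L\,t)/L$. Until it reaches the second axis, $\sigma=(1,1)$ except within distance $O(L^{-1/2})$ of an axis. By transversality and bounded acceleration, these exceptions last for a time $O(L^{-1/2})$. The rescaled arc and its terminal velocity thus converge uniformly to those of the relay.

For $L\ge L_0$, the next crossing consequently has shape in $\mathcal N$ and size at least $\vartheta L$. By induction, the sizes tend to infinity. Along each arc, $|p|$ is comparable to $L$ and $|\dot p|=O(\sqrt L)$, so $|\eta|\to\infty$. Finally, initial states that lead to a transversal crossing with $L>L_0$ and shape interior to $\mathcal N$ form a nonempty open set. $\square$

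**Remark 2.** Under (4), the exact model $M=M_n$ is GAS for every $M_n$, by Theorem 1 in the coordinates $q$. Nearby inertias remain locally stable. Together, Theorems 1 and 3 show that the unloaded loop (2), (3) is GAS for all $M$ near $M_n$ if and only if $M_n$ is diagonal. $\circ$

## IV. Numerical Illustration

This section evaluates the formulas. No simulations or experiments are reported.

The nominal tuning $(\kappa,\omega,\lambda)=(1,4,10)$ of [1] satisfies (4), as do the six variations in its sensitivity study. For the nominal tuning,

$$\Gamma(x)=5.312x^2-3.03332x+0.02444,\qquad\rho_-\approx0.2147,\qquad\rho_+\approx3.244.$$

In the original time units, the multiplier given by (12) is approximately $s(s+7.16)/(s+0.733)$. For diagonal $M_n$, Theorem 1 therefore covers every constant inertia, coupled or not, with

$$0.309\,M_n\preceq M\preceq4.65\,M_n.$$

These bounds are sharp up to rounding.

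If $\tau(0)\in\mathcal U$, the filter guarantees $|\dot\tau^i|\le2\omega\tau^i_{\max}$. Scaling all three bandwidths together leaves $\rho_\pm$ unchanged, so Theorem 1 is compatible with any rate limit. For example, $(0.25,1,2.5)$ guarantees the $80$ N/s limit of [1] at $40$ N, with the same inertia range.

As $\lambda\to\infty$ with $\kappa$ and $\omega$ fixed, (7) and (9) give $\rho_-\to\kappa/(2\omega)$ and $\rho_+\sim8\lambda/(9\omega)$. Any compact range of inertias can thus be covered by suitable ratios.

Theorem 2 applies to the usual surge–sway–heave–yaw model with positive linear damping and a feasible static load. If the body inertia is diagonal and $M_n=M(0)$, the nominal ratios admit any factor below $3.24$ between the surge and sway inertias. The uniform inertia condition excludes the full Euler-angle model, which is singular at a pitch of $\pm90^\circ$.

## V. Conclusion

With a diagonal nominal inertia and factor-two bandwidth separation, saturation does not shrink the range of constant inertias that IC-ADRC stabilizes on its undamped design model under a feasible constant load. The same range governs damped nonlinear vehicles at high bandwidth under Assumption 1. With a nondiagonal nominal inertia, global stability of the undamped model fails under arbitrarily small errors.

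The factor two in (4) is not claimed to be optimal. The high bandwidths required in Theorem 2 may conflict with a prescribed rate limit. Large waves, which [1] treats in the unsaturated regime, remain to be studied under active saturation.
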